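# LEADING QUESTIONS: LEARNING EVERY STATIONARY LAW IN A SINGLE NOTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belot has suggested that deference to chance might be understood as weak merging: one's credence about the next bit of a world should approach its chance. But what counts as the next bit depends on how worlds are written down. Call a homeomorphism of Cantor space a *notation*. In the usual notation, no prior weakly merges with every ergodic law. The main result of this paper is that there is one computable notation in which one computable prior weakly merges with every stationary law, with expected total squared error less than 3. Further, every prior weakly merges, in some notation, with all ergodic laws of positive entropy, and every atomless prior does so with all stationary laws. In a second computable notation, the next-bit chances of every ergodic law of positive entropy tend almost surely to one half. In a third, no prior weakly merges with uncountably many Bernoulli laws.

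## §1. Introduction.

This paper is about how far the learnability of chance depends on the way that worlds are described. Belot [2] shows that many reductionist theories of chance admit no prior obeying even a weak form of the Principal Principle, and that others admit no computable one. The most promising replacement that he finds, WM-CCP, asks that a prior's predictions of the next bit almost surely approach those of whichever law is in force. Relative to frequentism this gives attractive verdicts. The Bayes–Laplace prior passes, and the fair coin measure, which ignores its evidence, fails.

Now, a binary sequence describes a world by answering a list of yes-or-no questions. Another list might settle exactly the same facts, each answer on either list being computable from finitely many answers on the other. The Principal Principle cannot tell such lists apart. So it is natural to ask, in the spirit of Goodman [7]: *how much can be made learnable, and by whom, merely by changing the questions?*

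The natural test case is the family of stationary laws. Bailey [1] and Ryabko [15] showed that no predictor is almost surely consistent for all ergodic binary processes (see [8, theorem 1]). The standard positive results restrict the family or weaken the mode of convergence (see, e.g., [13]). In Section 3 we will see that the obstruction disappears under one computable change of notation, with an error bound that is uniform over all stationary laws. We will also determine which priors can be turned into learners of all stationary laws.

That construction uses questions whose answer is nearly always *no*, which may look like a loophole. Section 4 shows that for ergodic laws of positive entropy it is not needed: in a suitable notation they all look asymptotically like a fair coin. Section 5 goes in the other direction, giving a computable notation in which WM-CCP is no easier to satisfy than the Principal Principle for frequentist theories with Bernoulli laws.

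Some neighbouring work should be distinguished from this. Kalai and Lehrer [11] define weak merging relative to an information sequence and relate merging to absolute continuity, so it is no news that weak merging between two given measures is sensitive to the questions asked. Ornstein's isomorphisms [14] recode a process, but the code depends on the law. Here it must be fixed in advance. Codes that produce fair bits from an unknown independent source are given in [4, 9, 18], but the fair bits do not retain all of the input. For stationary sources there are codes whose output is fair in an averaged, entropic sense [17]. Garivier [6] has recently given a lossless transform with such a guarantee, which sets aside a residual. The code of Section 4 has no residual, and its guarantee is almost sure and involves no averaging. Unlike those codes, it makes no attempt at efficiency.

### 1.1. The cast.

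Worlds are sequences $S\in 2^\omega$. We write $S{\restriction}n$ for the first $n$ bits of $S$, $[\![\tau]\!]$ for the basic set of worlds beginning with the string $\tau$, and $\lambda(\tau)$ for $\lambda([\![\tau]\!])$. A *law* is a Borel probability measure on $2^\omega$. A *prior* is one that is positive on every basic set. With $T$ the left shift, $\tau$ *occurs at offset* $i$ in $S$ if $T^iS\in[\![\tau]\!]$. A law is *stationary* if it is $T$-invariant. The Bernoulli law $\nu_r$ makes the bits independent, each being 0 with probability $r$.

Following [2], a *theory of chance* is a partial map $L$ from worlds to laws such that, for each $\lambda$ in its image, $L^{-1}(\lambda)$ is a Borel set of positive $\lambda$-measure. A prior $\mu$ satisfies the *Chance–Credence Principle* (CCP) for $L$ if $\mu(\cdot\mid L^{-1}(\lambda))=\lambda$ for each law $\lambda$ of $L$. It satisfies WM-CCP if it *weakly merges* with each such $\lambda$:
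$$\mu(1\mid S{\restriction}n)-\lambda(1\mid S{\restriction}n)\to0\quad\text{for $\lambda$-almost all }S.$$

*Basic Frequentism* assigns $\nu_r$ to the worlds in which 0's have limiting frequency $r\in(0,1)$. *Computable Frequentism* does so only for computable $r$. To these I add *Ergodic Frequentism*, which assigns an ergodic stationary law $\lambda$ to the worlds in which each string $\tau$ has limiting frequency $\lambda(\tau)$. By the ergodic theorem, those worlds form a set of $\lambda$-measure one.

### 1.2. Borrowed goods.

We will use three classical facts.

a. *Lévy's Borel–Cantelli lemma.* If $(\mathcal F_j)$ is a filtration and $A_j\in\mathcal F_{j+1}$, then almost surely: finitely many $A_j$ occur if and only if $\sum_j P(A_j\mid\mathcal F_j)<\infty$.

b. *The Kabanov–Liptser–Shiryaev criterion* [10]. Let $\kappa$ be a prior and put $d(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Then $\lambda\ll\kappa$ if and only if $\sum_n d(\lambda(1\mid S{\restriction}n),\kappa(1\mid S{\restriction}n))<\infty$ for $\lambda$-almost all $S$. Note that $(p-q)^2\le4d(p,q)$ and $d(p,\frac12)\le4(p-\frac12)^2$. In particular, absolute continuity implies weak merging, as it also does by [3].

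c. *Small sets are avoided.* Let $\lambda$ be ergodic with entropy $\eta>0$, let $\ell_1<\ell_2<\cdots$, and let $E_j$ be a set of $\ell_j$-bit strings with $|E_j|\le2^{o(\ell_j)}$. Then almost surely $S{\restriction}\ell_j\in E_j$ for only finitely many $j$. Indeed, by the Shannon–McMillan–Breiman theorem, almost surely $\lambda(S{\restriction}\ell)\le2^{-\eta\ell/2}$ for all large $\ell$. The strings in $E_j$ obeying this bound have total probability at most $|E_j|2^{-\eta\ell_j/2}$, which is summable.

## §2. Notations.

It is convenient to begin by allowing redundant questions.

**Definition 2.1.** A *questionnaire* is a continuous injection $g:2^\omega\to2^\omega$. A *notation* is a bijective questionnaire. The $n$th bit of $g(S)$ is the $n$th *answer*, with 1 read as *yes*. We write $C_n(S)$ for the clopen set of worlds giving the same first $n$ answers as $S$, and put
$$p_n(\lambda,S):=\lambda\big(\text{the $n$th answer is yes}\mid C_{n-1}(S)\big).$$
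A prior $\mu$ *learns $\lambda$ in $g$* if $p_n(\mu,S)-p_n(\lambda,S)\to0$ for $\lambda$-almost all $S$. It *satisfies WM-CCP for $L$ in $g$* if it learns each law of $L$ in $g$.

A notation $h$ transcribes a theory $L$ into the theory $h(S)\mapsto h_*L(S)$. To say that $\mu$ satisfies WM-CCP for $L$ in $h$ is to say that $h_*\mu$ satisfies WM-CCP, in the original sense, for the transcribed theory. A computable notation has a computable inverse, and so $\mu$ is computable if and only if $h_*\mu$ is.

Transcription preserves both CCP and absolute continuity. In particular, a prior satisfying CCP for $L$ satisfies WM-CCP for $L$ in every notation.

Call the $n$th answer *forced* at $S$ if all worlds in $C_{n-1}(S)$ agree on it.

**Lemma 2.2.** *Let $g$ be a questionnaire, and let $h(S)$ be the result of deleting the forced answers from $g(S)$. Then $h$ is a notation, computable if $g$ is. The sequence $p_n(\lambda,S)$ for $h$ is a subsequence of that for $g$, and a prior learns the same laws in $h$ as in $g$.*

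*Proof.* The image of $g$ is compact and has no isolated points, so it is the set of paths through a perfect tree. Deleting the bits that follow non-branching nodes maps this set homeomorphically onto $2^\omega$. If $g$ is computable, its first $n$ answers depend on a computable number of bits, so the tree is decidable. Finally, a forced answer leaves the set of remaining worlds unchanged and has conditional probability one under any law for which that probability is defined. □

## §3. Roll call.

Suppose that we locate the actual world by going down a list of disjoint possibilities until we hear *yes*. If each possibility is improbable, then *no* is a safe prediction until the list is nearly exhausted. Our task is to find lists that work for all stationary laws at once.

The difficulty is that a stationary law may be periodic, or may imitate a periodic law for an arbitrarily long time. The remedy is never to reveal an initial segment without also revealing whether the world is about to look periodic.

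### 3.1. Every stationary law.

A string or sequence $u$ has *period* $p\ge1$ if $u(i+p)=u(i)$ whenever both sides are defined. Part (ii) of the following is a weak form of the Fine–Wilf theorem [5].

**Lemma 3.1.** (i) *If the string $u$ has no period $\le N$, then any two occurrences of $u$ are more than $N$ apart, and $\lambda(u)\le1/N$ for all stationary $\lambda$.*

(ii) *If $\sigma0$ has period $p$ and $\sigma1$ has period $q$, then $p+q>|\sigma|$.*

*Proof.* (i) Two occurrences $p$ apart would give $u$ period $p$. So its occurrences at offsets $0,\dots,N-1$ are disjoint events of equal probability.

(ii) Otherwise, with $t=|\sigma|+1$, we have $0=\sigma(t-p)=\sigma(t-p-q)=\sigma(t-q)=1$. □

A *roll call* is a tree of nonempty clopen sets, called *cells*, with root $2^\omega$. Each cell $A$ has a list $B_1,B_2,\dots$ of pairwise disjoint children. The list is either finite with union $A$, or infinite with union $A$ minus one point. Along each infinite branch the cells must shrink to a point.

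The associated questionnaire starts at the root. At $A$ it asks whether the world is in $B_1$, in $B_2$, and so on. On hearing *yes* it moves to the child just named. This map is continuous. It is also injective, since a world either follows an infinite branch or is the one point omitted from some infinite list.

**Lemma 3.2.** *If each child of $A$ has $\lambda$-measure at most $\beta$, then the questions asked at $A$ contribute at most $\min(1,2\sqrt\beta)$ to $\mathbb E_\lambda\sum_np_n(\lambda,S)^2$.*

*Proof.* Let $a_i=\lambda(B_i)$ and $r_i=\lambda(A\setminus\bigcup_{k<i}B_k)$. The question about $B_i$ is asked with probability $r_i$, and if $r_i>0$ the chance of *yes* is then $a_i/r_i$. So the contribution is $\sum_ia_i\cdot(a_i/r_i)$, which is at most 1. Also $a_i/r_i\le\sqrt{a_i/r_i}\le\sqrt{\beta/r_i}$ and $r_{i+1}=r_i-a_i$. So the contribution is at most
$$\sum_i\int_{r_{i+1}}^{r_i}\sqrt{\beta/t}\,dt\le2\sqrt\beta.\qquad\square$$

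**Theorem 3.3.** *There is a computable notation in which every stationary law $\lambda$ satisfies*
$$\mathbb E_\lambda\sum_{n=1}^\infty p_n(\lambda,S)^2\le2.$$

*Proof.* We leave some choices open for later use. For $n\ge1$ let $N_n=64^n$ and $L_n=64^{N_n}$. Let $\Pi_n$ be the set of sequences with a period $\le N_n$, so that $|\Pi_n|<2^{N_n+1}$. For each $D\in\Pi_n$ choose a clopen set $V_n(D)$ with
$$D\in V_n(D)\subseteq[\![D{\restriction}L_n]\!].$$
For fixed $n$ these sets are disjoint, since by Lemma 3.1(ii) distinct members of $\Pi_n$ differ within their first $2N_n$ bits.

For each $n$-bit string $w$ we partition $[\![w]\!]$ into the *pieces of $w$*, which are said to have *level* $n$. The *periodic* pieces are the sets $V_n(D)$ for $D\in\Pi_n\cap[\![w]\!]$. The *aperiodic* piece is the rest of $[\![w]\!]$, which is nonempty because $|\Pi_n|<2^{L_n-n}$.

Now define a roll call. The children of the root are the pieces of 0 and of 1. The other cells are treated as follows.

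(1) Let $A$ be an aperiodic cell of level $n$. Partition it into finitely many basic sets $[\![u]\!]$ with $|u|>n$. Its children are the pieces of these strings, in any order. No such $u$ has a period $\le N_n$, since otherwise $[\![u]\!]$ would contain a member of $\Pi_n$. So each child has measure at most $1/N_n$ under every stationary law.

(2) Let $A=V_n(D)$ be a periodic cell. Partition $A\setminus\{D\}$ into basic sets $[\![u_1]\!],[\![u_2]\!],\dots$. The children of $A$ are the pieces of $u_1$, then those of $u_2$, and so on. Each $u_i$ has an initial segment $\sigma b$, where $\sigma=D{\restriction}t$ for some $t\ge L_n$ and $b\ne D(t+1)$. By Lemma 3.1(ii), every period of $\sigma b$ exceeds $L_n-N_n\ge L_n/2$. So each child has measure at most $2/L_n$ under every stationary law.

Levels increase strictly along branches, so this is a roll call, and distinct cells of the same level are disjoint. There are thus at most $2^n$ aperiodic cells and at most $2^{N_n+1}$ periodic cells of level $n$. By Lemma 3.2, the expectation to be bounded is at most
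$$1+\sum_{n\ge1}\Big(2^n\cdot2\cdot8^{-n}+2^{N_n+1}\cdot2\sqrt2\cdot8^{-N_n}\Big)=1+\frac23+4\sqrt2\sum_{n\ge1}4^{-N_n}<2.$$

This holds however the choices are made. They can be made computably: take $V_n(D)=[\![D{\restriction}L_n]\!]$, and in (2) partition according to the first place at which a world differs from $D$. Now apply Lemma 2.2. □

**Corollary 3.4.** *In this notation, one computable prior learns every stationary law, with expected total squared error less than 3. In particular, it satisfies WM-CCP for Ergodic Frequentism.*

*Proof.* Let $\mu$ make the answers independent, the $n$th being *yes* with probability $1/(n+1)$. Then $(p_n(\mu,S)-p_n(\lambda,S))^2\le p_n(\lambda,S)^2+(n+1)^{-2}$. The sum of these errors has expectation less than 3, so its terms tend to zero almost surely. □

### 3.2. Every prior.

That prior was made to fit the notation. We can instead hold an agent's credences about worlds fixed, and fit the questions to the agent.

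**Theorem 3.5.** *Let $\mu$ be any prior.*

(i) *There is a notation, computable if $\mu$ is, in which $\mu$ learns every ergodic law of positive entropy.*

(ii) *If $\mu$ is atomless, there is a notation, computable if $\mu$ is, in which $\mu$ learns every stationary law.*

(iii) *In general, there is a notation in which $\mu$ learns every stationary law if and only if, for each periodic sequence $D$, there is a notation in which $\mu$ learns the point mass $\delta_D$.*

*Proof.* We use the roll call of Theorem 3.3, followed by Lemma 2.2. For stationary $\lambda$, the $\lambda$-probabilities of *yes* tend to zero $\lambda$-almost surely. So it suffices to arrange that the $\mu$-probabilities do too.

Order the children of each aperiodic cell so that $\mu(B_i)\le2\mu(B_j)$ whenever $i<j$. These numbers are positive, so if $\mu$ is computable this can be done by sorting rational approximations. When $k$ children remain on the list, the $\mu$-probability of *yes* is at most $2/k$. So at an aperiodic cell of level $n$ it never exceeds $2/n$, unless the world lies in one of the last $n$ children. Under a stationary law, the probability that this exception arises at some cell of level $n$ is at most $2^nn/N_n$, which is summable. So almost surely it arises only finitely often. It remains to deal with periodic cells.

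(i) Treat periodic cells as at the end of the proof of Theorem 3.3. If $\lambda$ is ergodic with positive entropy, fact (c) shows that almost every world lies in $\bigcup_{D\in\Pi_n}[\![D{\restriction}L_n]\!]$ for only finitely many $n$. Such a world is not periodic, so it passes through infinitely many cells, and only finitely many of these are periodic.

(ii) Take $V_n(D)=[\![D{\restriction}L_n]\!]$. For each $t\ge L_n$, partition $[\![D{\restriction}t]\!]\setminus[\![D{\restriction}(t+1)]\!]$ into finitely many basic sets of $\mu$-measure less than $\mu(D{\restriction}(t+1))/t$. Such a partition exists by compactness, since $\mu$ is atomless, and can be found by search if $\mu$ is computable. List these sets in order of increasing $t$. At the questions belonging to $t$, the $\mu$-probability of *yes* is at most $1/t$. So it is at most $1/n$ throughout the list, and tends to zero along it. This covers both the worlds that pass through infinitely many cells and those that stay in one.

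(iii) Suppose that $\mu$ learns $\delta_D$ in some notation, and let $W_i=C_i(D)$ in that notation. These clopen sets decrease to $\{D\}$, and $\gamma_i:=\mu(W_i\setminus W_{i+1})/\mu(W_{i+1})\to0$. Take $V_n(D)=W_k$, with $k$ so large that $W_k\subseteq[\![D{\restriction}L_n]\!]$ and $\gamma_i\le1/n$ for all $i\ge k$. For $i\ge k$, partition $W_i\setminus W_{i+1}$ into finitely many basic sets, and list these in order of increasing $i$. At the questions belonging to $i$, the $\mu$-probability of *yes* is at most $\gamma_i$, and we finish as in (ii).

Conversely, the uniform measure on the orbit of $D$ is stationary and has an atom at $D$. Conditional on $C_i(D)$ it equals $\delta_D$ for all large $i$. So a prior that learns it also learns $\delta_D$. □

**Example 3.6.** The condition in (iii) can fail. Let $\mu=\sum_{k\ge1}2^{-k}\delta_{S_k}$, where the $S_k$ are distinct, dense, and different from $D=000\ldots$. In any set of positive measure, the heaviest atom carries at least half of the mass. In any notation, there are infinitely many $i$ for which $C_{i+1}(D)$ omits the heaviest atom of $C_i(D)$. At these steps $\mu$ gives the actual answer probability at most $\frac12$, so it does not learn $\delta_D$.

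## §4. Fair enough.

Two numbers near zero can be close while their ratio is enormous. One might hope to block the results above by measuring error more severely. For ergodic laws of positive entropy, however, we can make all of the chances approach one half.

**Theorem 4.1.** *Let $\frac14\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ be positive rationals with $\varepsilon_n\to0$ and $\sum\varepsilon_n^2=\infty$. There is a notation, computable if $(\varepsilon_n)$ is, with the following feature. For every ergodic law $\lambda$ of positive entropy and $\lambda$-almost every $S$, there is a square-summable sequence $(\gamma_n)$ such that*
$$\big|p_n(\lambda,S)-\tfrac12\big|\le\varepsilon_n+\gamma_n\quad\text{for all }n.$$
*In particular, the prior that treats the answers as fair coin tosses learns all of these laws.*

The plan is to extract a nearly fair die roll from the distant future of the world, and to use it to announce one bit of the world through a long run of faintly biased answers.

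### 4.1. Dice from stationarity.

We have no rate of mixing or of convergence in the ergodic theorem, so the fairness of the die must come from stationarity alone. We count the recurrences of the initial segment up to a rare marker. The markers are a one-sided variant of Krieger's [12]. For a set $E$ of strings, $[\![E]\!]$ denotes the union of their basic sets.

**Lemma 4.2.** *Given $n,K,N\ge1$, one can compute a continuous map $U:2^\omega\to\mathbb Z/K\mathbb Z$ and a set $E$ of at most $4^N$ strings of length $N^2+2N$ with the following feature. For every stationary $\lambda$ and every $n$-bit string $w$ with $\lambda(w)>0$, the total variation distance between the distribution of $U$ given $[\![w]\!]$ and the uniform distribution is at most*
$$\lambda([\![E]\!]\mid[\![w]\!])+\frac{2K}{N\lambda(w)}.$$

*Proof.* (1) Call a string of length $2N+1$ *irregular* if it has no period $\le N$, and list the irregular strings as $u_1,\dots,u_k$. Let $E$ consist of the strings of length $N^2+2N$ that contain no irregular string. By Lemma 3.1(ii), at least one of the two one-bit extensions of any $2N$-bit string is irregular. So a member of $E$ is determined by its first $2N$ bits, and $|E|\le4^N$.

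(2) Let $M$ be the set of worlds that begin with some $u_a$ and in which no $u_b$ with $b<a$ occurs at any of the offsets $1,\dots,kN$. Call $i\ge0$ a *marker* of $S$ if $T^iS\in M$, and let $m(S)\le\infty$ be the least marker.

An occurrence of an irregular string that is not at a marker is followed within $kN$ steps by one of smaller index. Hence
$$S\notin[\![E]\!]\quad\text{implies}\quad m(S)\le H:=N^2+k^2N.$$

Markers are also rare. Consider successive markers among the offsets $0,\dots,kN-1$. From one to the next, the index of the irregular string cannot fall. It rises fewer than $k$ times. It stays the same fewer than $k$ times, since the two markers are then more than $N$ apart. So there are at most $2k$ such markers, and stationarity gives $\lambda(M)\le2/N$.

(3) If $m(S)<\infty$, let $c(S)\ge1$ be the number of offsets in $\{0,\dots,m(S)\}$ at which $S{\restriction}n$ occurs. Put $U(S)=c(S)\bmod K$ if $m(S)\le H$, and $U(S)=0$ otherwise. This depends on a computable number of bits.

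Fix $\lambda$ and $w$. Let $F_t=[\![w]\!]\cap\{m<\infty,\ c=t\}$ and $a_t=\lambda(F_t)$. For any Borel set $F$,
$$\sum_{i\ge1}\lambda\big(w\text{ occurs at }0\text{ and at none of }1,\dots,i-1,\text{ and }T^iS\in F\big)\le\lambda(F).\tag{$*$}$$
This is the usual return-time argument. For any $J$, pulling the $i$th event back by $T^{J-i}$, for $i=1,\dots,J$, gives disjoint subsets of $T^{-J}F$.

Shifting a world in $F_{t+1}$ to the next occurrence of $w$ yields a world in $F_t$. So $(*)$ gives $a_{t+1}\le a_t$. The part of $F_1$ where $m=0$ has measure $\lambda(M\cap[\![w]\!])$, and by $(*)$ the rest has measure at most $\lambda(M\setminus[\![w]\!])$. So $a_1\le\lambda(M)\le2/N$.

(4) For $r=1,\dots,K$ let $s_r=\sum_{t\equiv r}a_t$, with congruence modulo $K$. By monotonicity, $s_1\ge\cdots\ge s_K\ge s_1-a_1$. So each $s_r$ is at least $\frac1K\sum_ta_t-a_1$. It follows that
$$\frac{\lambda(w)}K-\lambda([\![w]\!],U\equiv r)\le\frac{\lambda([\![w]\!],m=\infty)}K+a_1+\lambda([\![w]\!],H<m<\infty,c\equiv r).$$
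The positive parts of the left-hand sides sum to $\lambda(w)$ times the total variation distance. The right-hand sides are non-negative and sum to $\lambda([\![w]\!],m>H)+Ka_1$, which is at most $\lambda([\![w]\!]\cap[\![E]\!])+2K/N$. □

### 4.2. Breaking the news gently.

Call a law *nearly fair* if, for every $n$, the conditional probability of its $n$th bit given any values of the earlier bits is within $\varepsilon_n$ of $\frac12$. (These are the sources of Santha and Vazirani [16], with a varying tolerance.) Nearly fair laws are priors. They are closed under countable mixtures and under flipping any fixed set of coordinates.

*Proof of Theorem 4.1.* (1) *The questionnaire.* Cut the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{i\in I_j}\varepsilon_i^2\ge j$. For a bit $b$, let $Q_j^b$ be the distribution on blocks $y\in\{0,1\}^{I_j}$ under which the bits are independent and $y_i=b$ with probability $\frac12+\varepsilon_i$. Say that $y$ *signals* 1 if $\sum_{i\in I_j}\varepsilon_i(2y_i-1)>0$, and otherwise that it signals 0. By Hoeffding's inequality, the $Q_j^b$-probability of failing to signal $b$ is at most $e^{-2j}$.

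The distributions $Q_j^b$ are rational-valued. So there are an integer $K_j$ and maps $\varphi_j^0,\varphi_j^1$ such that $\varphi_j^b$ carries the uniform distribution on $\mathbb Z/K_j\mathbb Z$ to $Q_j^b$.

Let $n_1=1$. Given $n_j$, apply Lemma 4.2 with $n=n_j$, $K=K_j$, and $N=2^{n_j+j+1}K_j$ to obtain $U_j$ and $E_j$. Choose $n_{j+1}\ge N^2+2N$ so large that $U_j$ depends only on the first $n_{j+1}$ bits. Note that $n_j\ge j$.

Let the block of $g(S)$ on $I_j$ be $\varphi_j^{S(j)}(U_j(S))$ if that block signals $S(j)$. Otherwise let it be constantly equal to $S(j)$. Either way it signals $S(j)$. So $g$ is a questionnaire, computable if $(\varepsilon_n)$ is.

(2) *The dice are good enough.* Let $S$ be drawn from an ergodic law $\lambda$ of positive entropy. Let $\Delta_j$ be the total variation distance from uniformity of $U_j$ given $S{\restriction}n_j$. Lemma 4.2 bounds $\Delta_j$ by a sum of two terms. The second has expectation at most $2^{-j}$. As for the first, almost surely only finitely many of the events $[\![E_j]\!]$ occur, by fact (c). Since $[\![E_j]\!]$ is determined by $S{\restriction}n_{j+1}$, fact (a) shows that the terms $\lambda([\![E_j]\!]\mid S{\restriction}n_j)$ have a finite sum. So $\sum_j\Delta_j<\infty$ almost surely.

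(3) *Perfect dice.* Adjoin independent uniform random variables $\zeta_1,\zeta_2,\dots$, independent of $S$. Let $\mathcal F_j$ be generated by $S{\restriction}n_j$ and $\zeta_1,\dots,\zeta_{j-1}$. By maximal coupling, there is a function $U_j'$ of $S{\restriction}n_j$, $U_j$, and $\zeta_j$ that, given $\mathcal F_j$, is exactly uniform and differs from $U_j$ with probability $\Delta_j$. It is $\mathcal F_{j+1}$-measurable. By fact (a), almost surely $U_j'=U_j$ for all large $j$.

Let $Y$ be the sequence whose block on $I_j$ is $\varphi_j^{S(j)}(U_j')$. Both $S(j)$ and the earlier blocks of $Y$ are $\mathcal F_j$-measurable, and given $\mathcal F_j$ the $j$th block has distribution $Q_j^{S(j)}$. This has two consequences. First, the law of $Y$ is nearly fair. Second, almost surely all but finitely many blocks of $Y$ signal correctly, so that $Y$ and $g(S)$ differ in only finitely many places.

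(4) *Conclusion.* For each finite set of coordinates, take the law of the result of flipping those coordinates of $Y$. Let $\kappa$ be a mixture of these countably many laws, with positive weights. Then $\kappa$ is nearly fair. Almost surely no finite modification of $Y$ falls in a given $\kappa$-null set, so $g_*\lambda\ll\kappa$. By fact (b), the next-bit probabilities of $g_*\lambda$ and $\kappa$ almost surely differ by a square-summable sequence. This gives the required inequality for $g$. Since $(\varepsilon_n)$ is non-increasing, the inequality survives passage to a subsequence, and Lemma 2.2 completes the proof. □

Neither the divergence of $\sum\varepsilon_n^2$ nor the restriction on entropy can simply be dropped.

**Proposition 4.3.** *Fix any notation.*

(i) *Only countably many ergodic laws satisfy $\sum_n(p_n(\lambda,S)-\frac12)^2<\infty$ almost surely.*

(ii) *For some atomless ergodic law, the sequence $p_n(\lambda,S)$ almost surely has 0 or 1 as a limit point.*

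*Proof.* (i) By fact (b), the transcription of each such law is absolutely continuous with respect to the fair coin measure. Distinct ergodic laws are mutually singular, so there can be only countably many.

(ii) For $\alpha\in(0,1)$ let $\lambda_\alpha$ be the law of $S(n)=\lfloor n\alpha+\theta\rfloor-\lfloor(n-1)\alpha+\theta\rfloor$, with $\theta$ uniform on $[0,1)$. This law is ergodic and atomless for irrational $\alpha$, and finitely supported for rational $\alpha$. The probability of each basic set is continuous in $\alpha$, and hence so is the Shannon entropy $H_n(\alpha)$ of the first $n$ answers.

For each $k$, the set of $\alpha$ such that $H_n(\alpha)<n/k$ for some $n\ge k$ is therefore open, and it contains the rationals. By Baire's theorem, some irrational $\alpha$ has $\liminf H_n(\alpha)/n=0$. But $H_n(\alpha)$ is the sum of the expected binary entropies of $p_1,\dots,p_n$. By Fatou's lemma, the binary entropy of $p_n(\lambda_\alpha,S)$ almost surely has lower limit zero. □

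So any notation that deals with all stationary laws must, as in Section 3, involve nearly certain answers even for some atomless laws.

## §5. Spoilers.

A notation can also make learning harder, by asking about frequencies long before revealing the data that bear on them. The argument below turns on a familiar idea, that an estimator can be exceptionally accurate only at exceptional parameter values. For a computability-theoretic treatment of that idea, see Vovk [19].

**Theorem 5.1.** *There is a computable notation in which each prior learns $\nu_r$ for only countably many $r\in(0,1)$. If the prior is computable, these $r$ all belong to a uniformly computable sequence of reals in $[0,1]$.*

*Proof.* (1) Let $f_j(S)$ be the relative frequency of 0's in the first $64^j$ bits of $S$. Put $\theta_j(S)=\sum_{i\le j}S(i)2^{-i}$ and
$$b_j(S)=\lfloor2^jf_j(S)+\theta_j(S)\rfloor,\qquad b_j^r(S)=\lfloor2^jr+\theta_j(S)\rfloor.$$
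At stage $j$, our questionnaire gives the bit $S(j)$ and then $b_j(S)$, written with $j+1$ binary digits. It is computable and injective, so by Lemma 2.2 we may work with it.

Under $\nu_r$, Chebyshev's inequality gives $|f_j-r|\le4^{-j}$ except with probability at most $4^{-j}$. When this bound holds, $b_j\ne b_j^r$ requires $2^jr+\theta_j$ to be within $2^{-j}$ of an integer. That happens for at most three values of $S{\restriction}j$, and so with probability at most $3\max(r,1-r)^j$. Hence almost surely $b_j=b_j^r$ for all large $j$.

The number $b_j^r$ is determined by the answers that precede the digits of $b_j$. So by fact (a), the conditional probability that the next digit differs from the corresponding digit of $b_j^r$ almost surely tends to zero.

(2) Given a prior $\mu$, fix a total rule for guessing the next answer that selects an answer whenever $\mu$ gives it conditional probability greater than $\frac34$. The rule can be taken computable if $\mu$ is. Let $\rho$ be a string of answers comprising $J$ complete stages, and let $\sigma$ be a string of length $j>J$. Continue $\rho$ through stage $j$, taking the bits of the world from $\sigma$ and the digits from the guessing rule. Let $e_\rho(\sigma)$ be $2^{-j}$ times the number written at stage $j$.

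Suppose that $\mu$ learns $\nu_r$. By (1), almost surely there is a stage after which every digit is guessed correctly and $b_j=b_j^r$. So for some $\rho$ the event
$$F=\{S:\ |e_\rho(S{\restriction}j)-r|\le2^{-j}\text{ for all }j>J\}$$
has positive probability. By martingale convergence, there is a string $\tau$ with $\nu_r(F\mid[\![\tau]\!])>\frac34$.

(3) Take any $\rho$ and $\tau$, any integer $k\ge\max(J,|\tau|,6)$, and any rational $a_k\in[0,1]$. For $j>k$ define $a_j$ as follows. Extend $\tau$ to a random $j$-bit string $\sigma$, using independent bits that are 0 with probability $a_{j-1}$. Let $a_j$ be the point nearest to the least median of $e_\rho(\sigma)$ in the interval
$$[0,1]\cap[a_{j-1}-2^{1-j},\,a_{j-1}+2^{1-j}].$$
Whatever the initial data, this sequence of rationals converges at a known rate. So the limits form a countable family, which is uniformly computable if $\mu$ is computable.

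If $\mu$ learns $\nu_r$, take $\rho$ and $\tau$ as in (2), and choose $a_k$ with $|a_k-r|\le2^{-k}$. Suppose that $|a_{j-1}-r|\le2^{1-j}$. Then the distribution of $\sigma$ is within $j2^{1-j}\le\frac14$, in total variation, of the $\nu_r$-distribution of $S{\restriction}j$ given $[\![\tau]\!]$. So $e_\rho(\sigma)$ is within $2^{-j}$ of $r$ with probability greater than $\frac12$, and hence so is its median. The displayed interval contains $r$, so $|a_j-r|\le2^{-j}$. By induction, $r$ is one of the limits. □

**Corollary 5.2.** *Let $L$ be the restriction of Basic Frequentism to any set of parameters. In this notation, some prior satisfies WM-CCP for $L$ if and only if some prior satisfies CCP for $L$. The same holds for computable priors.*

*Proof.* CCP implies WM-CCP in every notation. Conversely, let $r_1,r_2,\dots$ be a sequence containing the parameters of $L$, as supplied by the theorem, with $\frac12$ added. Then $\sum_k2^{-k}\nu_{r_k}$ is a prior, computable if the sequence is. By the strong law of large numbers it satisfies CCP for $L$. □

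## §6. Scorecard.

| Is WM-CCP satisfied... | Computable Frequentism | Basic Frequentism | Ergodic Frequentism |
|---|---|---|---|
| by a computable prior, in the usual notation? | Yes | Yes | No |
| by a computable prior, in the notation of Theorem 3.3? | Yes | Yes | Yes |
| by each atomless prior, in some notation? | Yes | Yes | Yes |
| by each prior, in some notation? | Yes | Yes | No |
| by treating the answers as fair tosses, in some notation? | Yes | Yes | No |
| by some prior, in the notation of Theorem 5.1? | Yes | No | No |
| by a computable prior, in that notation? | No | No | No |

The first row is [2, example 5.23] together with the Bailey–Ryabko theorem. The second is Corollary 3.4. The third and fourth follow from Theorem 3.5 and Example 3.6, and the fifth from Theorem 4.1 and Proposition 4.3. The last two follow from Section 5, given that Computable Frequentism admits a prior satisfying CCP but no computable one [2, corollaries 3.6 and 4.10].

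## §7. Conclusion.

Some of Belot's obstructions are untouched by all this. A computable notation permutes the computable sequences, so in no such notation does a computable prior learn all of their point masses [2, proposition 5.25]. The obstruction to learning every ergodic law turns out to be of another kind. It belongs to the usual order of inquiry, and one computable change in that order removes it.

The attractive verdicts of WM-CCP depend on the order of inquiry too. Relative to Basic Frequentism, each prior meets the principle in some notation, and there is a computable notation in which none does.

A defender of the principle can fairly reply that the notations constructed here are unnatural. They do not commute with the shift, and they look enormously far ahead. But that reply appeals to a preferred sequence of questions, which is not supplied by the chance hypotheses, the finitely decidable propositions, or the facts about computability. The Principal Principle needs no such preference. Anyone who replaces it by weak merging needs an account of which question comes next.

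## REFERENCES

[1] Bailey, D. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes*. Ph.D. thesis, Stanford University.

[2] Belot, G. (2024). Unprincipled. *Review of Symbolic Logic*, **17**(2). doi:10.1017/S1755020323000151.

[3] Blackwell, D., & Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*, **33**, 882–886.

[4] Elias, P. (1972). The efficient construction of an unbiased random sequence. *Annals of Mathematical Statistics*, **43**, 865–870.

[5] Fine, N., & Wilf, H. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, **16**, 109–114.

[6] Garivier, A. (2026). The exhaustive Peres transform: Extraction and universal coding. Preprint, arXiv:2610.26396.

[7] Goodman, N. (1955). *Fact, Fiction, and Forecast*. Cambridge, MA: Harvard University Press.

[8] Györfi, L., Morvai, G., & Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Transactions on Information Theory*, **44**, 886–892.

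[9] Harvey, N., Holroyd, A., Peres, Y., & Romik, D. (2007). Universal finitary codes with exponential tails. *Proceedings of the London Mathematical Society*, **94**, 475–496.

[10] Kabanov, Yu., Liptser, R., & Shiryaev, A. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, **33**, 203–221.

[11] Kalai, E., & Lehrer, E. (1994). Weak and strong merging of opinions. *Journal of Mathematical Economics*, **23**, 73–86.

[12] Krieger, W. (1982). On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, **2**, 195–202.

[13] Morvai, G., & Weiss, B. (2005). Forward estimation for ergodic time series. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **41**, 859–870.

[14] Ornstein, D. (1970). Bernoulli shifts with the same entropy are isomorphic. *Advances in Mathematics*, **4**, 337–352.

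[15] Ryabko, B. (1988). Prediction of random sequences and universal coding. *Problems of Information Transmission*, **24**, 87–96.

[16] Santha, M., & Vazirani, U. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, **33**, 75–87.

[17] Visweswariah, K., Kulkarni, S., & Verdú, S. (1998). Source codes as random number generators. *IEEE Transactions on Information Theory*, **44**, 462–471.

[18] von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, **12**, 36–38.

[19] Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science*, **24**, 73–86.
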